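# PREFIX ENTROPY ESTIMATION UNDER ρ-MIXING: AN EXACT RATE ON THE LINE AND A CONTRAST WITH RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

We study how far the Doeblin condition in Quas's theorems on the prefix entropy estimator can be replaced by mixing. The alphabet is countable and the marginal entropy is finite. On $\mathbb Z$, the estimator is almost surely consistent if the maximal correlations satisfy $\sum\rho(k)^2/\log k<\infty$. For every monotone rate which violates this condition and has a doubling property, we construct a binary counterexample. On $\mathbb Z^d$ with $d\ge2$, strong mixing between half-spaces in all directions gives consistency in probability at any rate, and almost sure consistency at any rate $(\log k)^{-\eta}$ with $\eta>0$.

*Key words and phrases:* entropy estimation, prefixes, maximal correlation, random fields.

**Introduction.** This paper concerns Grassberger's method [6] of estimating entropy from the amount of data needed to tell each position in a sample from all the others. For any ergodic source, most positions give the right answer. The difficulty is that a few long repetitions may dominate the average. We show that, on the line, such repetitions can be hidden so well that all functions of the past are almost uncorrelated with all functions of the future. We find the exact rate at which this becomes impossible, and show that it cannot be done in the same way in higher dimensions.

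Let $(X_v)_{v\in\mathbb Z^d}$ be a stationary random field with values in a countable set. We always assume that $H(X_0)<\infty$, and we write $h$ for the entropy per site. Put $A_k=\{0,\dots,k-1\}^d$. For $v\in A_n$, the prefix length $L_v^n$ is the least $k\ge1$ such that the pattern on $v+A_k$ differs from the pattern on $v'+A_k$ for every other $v'\in A_n$. It is infinite if there is no such $k$. The estimator is

$$\hat h_n=\frac{d\log n}{(\hat L^n)^d},\qquad \hat L^n=\frac1{n^d}\sum_{v\in A_n}L_v^n. \tag{1}$$

Consider pairs of half-spaces $\{\langle v,\nu\rangle\le c\}$ and $\{\langle v,\nu\rangle\ge c+k\}$, where $\nu$ is a unit vector proportional to an integer vector. Let $\rho(k)$ be the supremum, over all such pairs, of the correlation between square integrable functions of the field in the two half-spaces. Let $\alpha(k)$ be the corresponding supremum of $|\mathbf P(B\cap B')-\mathbf P(B)\mathbf P(B')|$ over events. For $d=1$ these are the usual coefficients of ρ-mixing and strong mixing. If either tends to zero, the field is ergodic.

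**Theorem 1.** *Let $d=1$.*

(a) *If $\sum_{k\ge2}\rho(k)^2/\log k<\infty$, then $\hat h_n\to h$ almost surely.*

(b) *Let $a(k)>0$ be nonincreasing and tend to zero. Suppose that $\inf_k a(2k)/a(k)>0$ and $\sum_{k\ge2}a(k)^2/\log k=\infty$. Then there is a stationary binary process with $h>0$ and $\rho(k)\le a(k)$ for all integers $k\ge1$, such that $\liminf\hat h_n=0$ almost surely. If $a(k)=k^{-s}$ with $0<s<1/2$, then $\hat h_n\to0$ almost surely for this process.*

For example, the bound $\rho(k)=O(k^{-1/2}(\log\log k)^{-s})$ guarantees almost sure consistency exactly when $s>1/2$.

**Theorem 2.** *Let $d\ge2$ and $\alpha(k)\to0$. Then $\hat h_n\to h$ in probability, and if $h>0$,*

$$\hat L^n/(\log n)^{1/d}\longrightarrow(d/h)^{1/d}\quad\text{in }L^1.$$

*If $\alpha(k)=O((\log k)^{-\eta})$ for some $\eta>0$, then $\hat h_n\to h$ almost surely.*

Shields [14] proved consistency for independent and Markov sources, and gave a very weak Bernoulli counterexample. Kontoyiannis and Suhov [9] proved it under a Doeblin condition. Quas [12] treated countable alphabets on $\mathbb Z$ and finite alphabets on $\mathbb Z^d$, assuming that the conditional probability of each symbol, given distant sites, is uniformly bounded away from 1. Kontoyiannis, Algoet, Suhov and Wyner [8] obtained related results, again under Doeblin conditions.

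Such conditions, like the finite energy condition of [15], rule out long repetitions altogether. Sources with unusually long prefixes are studied in [3]. One can also avoid the difficulty by changing the estimator and averaging reciprocals [5]. We know of no earlier ρ-mixing counterexample for (1), and of no consistency theorem for fields under strong mixing alone.

Section 1 proves Theorem 1(a), using lemmas valid in every dimension. Section 2 constructs the example, and Section 3 proves Theorem 2. In Section 4 we obtain almost sure consistency with no rate when mixing holds between arbitrary sets. Section 5 lists the questions left open.

## 1. Proof of Theorem 1(a)

Throughout this section $\rho(k)\to0$. We write $T^v$ for the shift, $|u|$ for the maximum norm, and $\prec$ for the lexicographic order, in which the first coordinate is compared first. Constants $C$ may change from line to line. Events in half-spaces at distance $k$ satisfy

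$$\mathbf P(B\cap B')\le \mathbf P(B)\mathbf P(B')+\rho(k)\sqrt{\mathbf P(B)\mathbf P(B')}. \tag{2}$$

Let $M(V,u)$ be the event that $X_v=X_{v+u}$ for all $v\in V$. Define

$$\mathcal E(k,n)=\bigcup_{0<|u|<n}M(A_k,u),\qquad z(k,n)=\mathbf P(\mathcal E(k,n)),\qquad q(k,n)=\frac1{n^d}\sum_{v\in A_n}\mathbf P\{L_v^n>k\}.$$

Both $z$ and $q$ are nonincreasing in $k$. If $L_v^n>k$, then $T^vX\in\mathcal E(k,n)$. Conversely, $T^vX\in\mathcal E(k,n)$ implies $L_v^{3n}>k$ for $v$ in the central cube of side $n$ of $A_{3n}$. Hence

$$\mathbf P\{L_v^n>k\}\le z(k,n)\le3^dq(k,3n). \tag{3}$$

Put $b_n=(\log n)^{1/d}$ and

$$R_n(K)=\frac1{n^db_n}\sum_{v\in A_n}L_v^n\,\mathbf 1\{L_v^n>Kb_n\}.$$

When $h>0$, put $\kappa=(d/h)^{1/d}$, $n_m=\lfloor\exp(h6^{md}/(2d))\rfloor$ and $K_1=36(2d/h)^{1/d}$. Then $6^{m+1}\le K_1b_n$ whenever $n>n_{m-1}$.

The argument rests on three statements, which hold for all $d\ge1$.

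(I) If $h=0$, then $\hat h_n\to0$ almost surely. If $h>0$ and $K>\kappa$, then $z(\lfloor Kb_n\rfloor,n)\to0$, and $\hat L^n/b_n-R_n(K)\to\kappa$ almost surely.

(II) If $h>0$, there is a $k_0$ such that, for all $k\ge k_0$ and all $n$,

$$q(6k,n)\le\Big(8z(k,n)+8\rho(k)+\tfrac1{24}\Big)q(k,n)+48\rho(k/2)^2.$$

(III) If $h>0$, then $z_m:=z(6^{m+1},3n_m)\le\Delta_m+C\rho(2^m)^2$, where $\Delta_m\ge0$ and $\sum\Delta_m<\infty$.

**Proof of Theorem 1(a).** By (I), we may assume $h>0$, and it suffices to show that $R_n(K_1)\to0$ almost surely. The hypothesis and (III) give $\sum z_m<\infty$.

For large $m$, let $J_m$ be the least integer with $6^{J_m}\ge n_m^2$, so that $m+1\le J_m\le C6^m$. By (II), the numbers $x_j=6^jq(6^j,3n_m)$ satisfy

$$x_{j+1}\le \tfrac12x_j+C6^j\rho(6^j/2)^2\qquad(j\ge m+1).$$

Summing these inequalities gives

$$\sum_{j=m+1}^{J_m}x_j\le2\cdot6^{m+1}z_m+C\sum_{j=1}^{J_m}6^j\rho(6^j/2)^2.$$

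Define $f_m=6^{-m}\sum_{j=m+1}^{J_m}6^j\mathbf 1_{\mathcal E(6^j,n_m)}$. The sum of $6^{-m}$ over those $m$ with $J_m\ge j$ is at most $C/j$. So (3) yields

$$\sum_m\mathbf Ef_m\le C\sum_mz_m+C\sum_j\frac{6^j\rho(6^j/2)^2}{j}<\infty,$$

by the hypothesis and the monotonicity of $\rho$.

We also have $n_mz(6^{J_m},n_m)\le6^m\mathbf Ef_m/n_m$, which is summable. Thus, almost surely, for large $m$ and $n_{m-1}<n\le n_m$, every $L_i^n$ is at most $6^{J_m}$. Grouping the prefix lengths between consecutive powers of 6, we get

$$R_n(K_1)\le\frac{K_1}n\sum_{i=0}^{n-1}f_m\circ T^i.$$

Apply the ergodic theorem to $\sum_{m\ge m_0}f_m$. It gives $\limsup R_n(K_1)\le K_1\sum_{m\ge m_0}\mathbf Ef_m$, and we let $m_0\to\infty$. The theorem is therefore reduced to (I)–(III).

Statement (I) is of the type proved in [11], [12] and [14]. We include a proof to cover countable alphabets in all dimensions. The comparison of recurrence with conditional probabilities follows [7].

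Let $\phi_v^-$ be minus the logarithm of the conditional probability of the observed value of $X_v$, given $(X_w)_{w\prec v}$. Define $\phi_v^+$ using the reverse order. Both have mean $h$ (see [4]). We use the pointwise ergodic theorem for integrable functions along dilates of a fixed box (see [10]).

**Lemma 1.** *For finite $V$, $u\prec0$ and $\tau\ge0$,*

$$\mathbf P\Big(M(V,u)\cap\Big\{\sum_{v\in V}\phi_v^-\ge\tau\Big\}\Big)\le e^{-\tau}. \tag{4}$$

*The same holds for $u\succ0$ with $\phi^+$. If $0<c<h/d$, then almost surely, for all large $k$, neither $X$ nor $T^{3ke_1}X$ belongs to $\mathcal E(k,e^{ck^d})$.*

**Proof.** Given $(X_w)_{w\prec v}$, the variable $\mathbf 1\{X_v=X_{v+u}\}e^{\phi_v^-}$ has conditional mean at most 1, and the corresponding variables at earlier sites are known. Their product over $V$ therefore has mean at most 1, which gives (4).

Choose $c'$ with $cd<c'<h$. Almost surely, the sums of $\phi^\pm$ over $A_k$ and over $3ke_1+A_k$ eventually exceed $c'k^d$. For the second cube, this follows by writing it as a difference of two boxes with a corner at the origin. By (4), the probability that these sums exceed $c'k^d$ and one of the stated repetitions occurs is at most $Ce^{(cd-c')k^d}$. This is summable, which proves Lemma 1.

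**Lemma 2.** *Statement* (I) *holds.*

**Proof.** Suppose $h>0$ and $c>\kappa$. By Lemma 1, the probability of $\bigcup_{n\ge N}\mathcal E(\lfloor cb_n\rfloor,n)$ tends to zero as $N\to\infty$. This gives the assertion about $z$. By the ergodic theorem, it also shows that the proportion of $v\in A_n$ with $L_v^n>cb_n$ tends to zero almost surely.

Now allow $h=0$, and let $c>0$ satisfy $hc^d<d$. It remains to prove the same for the proportion with $L_v^n\le cb_n$. Choose $\varepsilon>0$ with $(h+2\varepsilon)c^d<d$, and $s$ with $H(X_{A_s})\le(h+\varepsilon)s^d$. Write $I_s$ for minus the logarithm of the probability of the observed pattern on $A_s$.

For each of the $s^d$ translates of the tiling by $s$-cubes, define a product measure on patterns in $A_k$. It uses the true law on each complete tile, and the one-site law at the remaining sites. Averaged over the tilings, minus the logarithm of the mass given to $X_{A_k}$ is at most

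$$s^{-d}\sum_{v\in A_k}I_s\circ T^v+\sum_{v\in\partial_k}I_1\circ T^v,$$

where $\partial_k$ is the set of sites of $A_k$ within distance $s$ of its complement. The second sum is $o(k^d)$ almost surely, by truncating $I_1$ and applying the ergodic theorem to the remainder.

So, eventually, one of these measures gives $X_{A_k}$ mass at least $e^{-(h+2\varepsilon)k^d}$. In other words, $X_{A_k}$ eventually belongs to a fixed set $W_k$ with $|W_k|\le s^de^{(h+2\varepsilon)k^d}$.

Take $k=\lfloor cb_n\rfloor$, so that $|W_k|=o(n^d)$. As in the first paragraph, only $o(n^d)$ sites of $A_n$ have their $k$-pattern outside $W_k$. Sites with $L_v^n\le k$ have distinct $k$-patterns, so there are $o(n^d)$ of them. This proves Lemma 2.

For the next two lemmas, fix $n$ and omit it from $q$ and $z$. Call distinct sites of $A_n$ *$k$-partners* if their $k$-patterns agree. Let $F_v(k,r)$ be the event that $v$ has a $k$-partner $v+u$ with $u_1\le r$. Let $G_v(k,r)$ be the event that it has one with $u_1\ge-r$. For $r\ge0$, set

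$$t(k,r)=n^{-d}\sum_{v\in A_n}\mathbf P\big(F_v(k,r)\cap G_v(k,r)\big).$$

Among $j\ge2$ sites with the same pattern, $j-1$ have a lexicographically earlier partner, and $j-2$ have both an earlier and a later one. This gives two counting facts:

(i) at least half of the sites with a partner have an earlier partner;

(ii) the expected proportion of sites with two or more $k$-partners is at most $3t(k,r)$, for any $r\ge0$.

**Lemma 3.** *We have $t(5k,k)\le(z(k)+\rho(k))q(k)$.*

**Proof.** The event $F_v(5k,k)$ implies $F_v(k,k)$, which depends only on sites $x$ with $x_1<v_1+2k$. The event $G_v(5k,k)$ implies $G_v(k,k)$ for the shifted field $T^{4ke_1}X$, which depends only on sites with $x_1\ge v_1+3k$. Each of the two implied events has probability at most $\mathbf P\{L_v^n>k\}\le z(k)$. Apply (2) and average over $v$. This proves Lemma 3.

**Lemma 4.** *Let $h>0$ and $\varepsilon>0$. For all large $r$, uniformly in $k$ and $n$,*

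$$q(k+r)\le8t(k,r)+\varepsilon q(k)+\frac2\varepsilon\rho(r/2)^2. \tag{5}$$

*In particular,* (II) *holds.*

**Proof.** Let $p_s$ be the largest probability of a word on $s$ consecutive sites of the first axis. Then $p_s$ is nonincreasing, $p_1<1$, and $p_{2s+j}\le p_s^2+\rho(j)$. Hence $p_s\to0$. Fix $s$ with $p_s\le\varepsilon/4$, and let $r\ge2s$.

Suppose $v$ has an earlier $(k+r)$-partner $v+u$. By (ii), the sites with two or more $k$-partners contribute an expected proportion of at most $3t(k,r)$. Those with $u_1\ge-r$ contribute at most $t(k,r)$.

In the remaining case the following event $H_v$ occurs: $v$ has exactly one earlier $k$-partner $v+u$, and $u_1<-r$. This event, and the value of $u$ on it, depend only on the half-space $x_1\le v_1+k-1$. The word

$$Y=(X_{v+je_1})_{k+r-s\le j<k+r}$$

must then equal the word $Y'$ at the same sites translated by $u$. On $H_v$, the word $Y'$ is determined by that half-space, while the sites of $Y$ lie at distance at least $r/2$ from it. Summing (2) over words and using the Cauchy–Schwarz inequality, we obtain

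$$\mathbf P(H_v\cap\{Y=Y'\})\le p_s\mathbf P(H_v)+\rho(r/2)\sqrt{\mathbf P(H_v)}\le\frac\varepsilon2\mathbf P(H_v)+\frac{\rho(r/2)^2}{\varepsilon}.$$

The average of $\mathbf P(H_v)$ is at most $q(k)$. Adding the three cases and using (i) gives (5).

For (II), replace $(k,r)$ by $(5k,k)$, take $\varepsilon=1/24$, and use Lemma 3. This proves Lemma 4.

Lemma 1 says that certain repetitions occur only finitely often. The next argument turns this into a bound on their probabilities.

**Lemma 5.** *Statement* (III) *holds.*

**Proof.** Work in the box of side $9n_m$, and put $r_m=2^{m+1}$. For $m\ge2$, the interval $[6^m,2\cdot6^m]$ has room for $2^m$ steps of length $r_m$. Since $q$ is monotone, there is a $k_m$ in this interval with $q(k_m)\le q(k_m+r_m)+2^{-m}$. Write $q_m=q(k_m)$ and $t_m=t(k_m,r_m)$. For large $m$, (5) gives

$$q_m\le2^{-m}+8t_m+\tfrac14q_m+8\rho(2^m)^2. \tag{6}$$

By averaging, there is a site $v$ for which $F=F_v(k_m,r_m)$ and $G=G_v(k_m,r_m)$ satisfy

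$$\mathbf P(F\cap G)-\tfrac1{32}\mathbf P(F)\ge t_m-\tfrac1{32}q_m.$$

Translate these events so that $v$ moves to $3\cdot6^me_1$, and call the results $F^{(m)}$ and $G^{(m)}$. By Lemma 1, almost surely only finitely many $G^{(m)}$ occur. So $U_m=\bigcup_{j>m}G^{(j)}$ has probability at most $1/64$ for large $m$.

Now $F^{(m)}$ depends on sites with $x_1\le6^{m+1}$, and $U_m$ depends on sites with $x_1\ge2\cdot6^{m+1}$. By (2),

$$\mathbf P(F^{(m)}\cap U_m)\le\tfrac1{32}\mathbf P(F^{(m)})+16\rho(2^m)^2.$$

It follows that

$$t_m\le\tfrac1{32}q_m+\mathbf P(G^{(m)}\setminus U_m)+16\rho(2^m)^2.$$

Substituting in (6), we find

$$\tfrac12q_m\le2^{-m}+8\mathbf P(G^{(m)}\setminus U_m)+136\rho(2^m)^2.$$

The events $G^{(m)}\setminus U_m$ are disjoint, and $z_m\le3^dq_m$ by (3). This proves Lemma 5, and with it Theorem 1(a).

## 2. A process with hidden repetitions

We now prove Theorem 1(b). The process is a concatenation of single bits and squares $ww$. Each half of a square will be distributed like an ordinary stretch of the process between two renewal times, smaller squares included. When a square straddles the origin, one of the two sides therefore has little evidence that it is there.

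Multiplying $a$ by a constant, we may assume $a(1)\le1$. Let $0<\eta\le1/2$. The constants below depend on $a$, but not on $\eta$. Define $\lambda_\ell$ and a random length $\Gamma$ by

$$2\ell\lambda_\ell=\eta\big(a(\ell)^2-a(\ell+1)^2\big),\qquad \mathbf P\{\Gamma=2\ell\}=\lambda_\ell,\qquad \mathbf P\{\Gamma=1\}=1-\sum_{\ell\ge1}\lambda_\ell.$$

Its mean $\mu$ satisfies $1\le\mu\le1+\eta$. Put

$$\tau(x)=\sum_{2\ell>x}2\ell\lambda_\ell=\eta\,a(\lfloor x/2\rfloor+1)^2.$$

The doubling assumption gives a constant $\beta$ such that

$$\tau(k/y)\le C\eta y^\beta a(k)^2\qquad(k\in\mathbb N,\ y\ge1). \tag{7}$$

Let $u_n$ be the probability that a renewal process started at 0, with steps distributed as $\Gamma$, visits $n$. Put $u_n=0$ for $n<0$.

**Lemma 6.** *For $n\ge0$, we have $u_n\ge1/2$ and $|\mu u_n-1|\le C\eta\,a(n+1)^2$.*

**Proof.** Put $\gamma_i=\mathbf P\{\Gamma>i\}$ for $i\ge1$, so that $\sum\gamma_i=\mu-1\le\eta$. Decomposing at the last renewal up to time $n$ gives

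$$u_n+\sum_{i=1}^n\gamma_iu_{n-i}=1.$$

Thus $u_n\ge1-\eta$. Solving this equation with convolution powers gives

$$u_n=\sum_{j\ge0}(-1)^j\sum_{i\le n}\gamma_i^{*j}.$$

Without the restriction $i\le n$, the series sums to $1/\mu$. If $j$ integers have sum exceeding $n$, one of them is at least $(n+1)/j$. Also $\sum_{i\ge x}\gamma_i\le\tau(x)$. Hence

$$|u_n-1/\mu|\le\sum_{j\ge1}j\eta^{j-1}\tau((n+1)/j)\le C\eta\,a(n+1)^2$$

by (7). This proves Lemma 6.

We define laws $\pi_j$, for $j=1$ or $j$ even, and $Q_j$, for all $j\ge1$, on binary words of length $j$.

- The law $\pi_1$ is that of a fair bit.
- To sample $Q_j$, condition the renewal process to visit $j$. Fill its intervals in $[0,j)$ independently, using $\pi_i$ for an interval of length $i$.
- The law $\pi_{2\ell}$ is that of $ww$, where $w$ has law $Q_\ell$.

This is a valid induction, because $Q_\ell$ uses only $\pi_i$ with $i\le\ell$.

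Now let $\mathcal R\subset\mathbb Z$ be the stationary renewal set with steps distributed as $\Gamma$. Fill each interval $[s,s')$ between consecutive points independently according to $\pi_{s'-s}$. This defines the stationary process $X$. By symmetry, $X_0$ is a fair bit.

**Lemma 7.** *For all integers $k\ge1$, we have $\rho(k)\le C\sqrt\eta\,a(k)$.*

**Proof.** Let $V(i,\ell)$ be the event that $[i-\ell,i+\ell)$ is an interval between consecutive points of $\mathcal R$. It has probability $\lambda_\ell/\mu$. The law of $(X_j)_{j\ge i}$ given $V(i,\ell)$ is exactly its law given $\{i,i+\ell\in\mathcal R\}$, an event of probability $u_\ell/\mu$. So any nonnegative function $\psi$ of $(X_j)_{j\ge i}$ satisfies

$$\mathbf E[\psi;V(i,\ell)]\le\frac{\lambda_\ell}{u_\ell}\mathbf E\psi\le2\lambda_\ell\mathbf E\psi. \tag{8}$$

Comparison with $\{i-\ell,i\in\mathcal R\}$ gives the same bound for nonnegative functions of $(X_j)_{j<i}$.

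Let $f$ and $g$ be functions of $(X_j)_{j\le0}$ and $(X_j)_{j\ge k}$ respectively, each with mean 0 and variance 1. Let $D=\{\mathcal R\cap[1,k]=\emptyset\}$. This is a disjoint union of events $V(i,\ell)$ with $2\ell>k$ and $-\ell<i\le\ell$. Split it into $D'$, where $i\ge1$, and $D''$, where $i\le0$. By (8),

$$\mathbf E[f^2;D']\le\tau(k),\qquad \mathbf E[g^2;D'']\le\tau(k).$$

The Cauchy–Schwarz inequality now gives $|\mathbf E[fg;D]|\le2\sqrt{\tau(k)}$.

Let $1+\sigma$ be the first renewal at or after 1, and let $k-\sigma'$ be the last at or before $k$. The complement of $D$ is $\{\sigma+\sigma'\le k-1\}$. By the renewal property, and since $\mathbf Ef=0$,

$$\mathbf Efg=\mathbf E[fg;D]+\sum_{i,j\ge0}(\mu u_{k-1-i-j}-1)\,\mathbf E[f;\sigma=i]\,\mathbf E[g;\sigma'=j].$$

By Lemma 6 and doubling, the terms with $i,j\le k/4$ contribute at most $C\eta a(k)^2$ in absolute value. In the other terms we use $|\mu u_n-1|\le1$. If $\sigma>k/4$, then 0 lies in an interval of even length exceeding $k/4$, so $\mathbf P\{\sigma>k/4\}\le\tau(k/4)$. The same bound holds for $\sigma'$. These terms therefore contribute at most $2\sqrt{\tau(k/4)}$. Together with (7), this proves Lemma 7.

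**Proof of Theorem 1(b).** Fix $\eta$ small enough that $\rho(k)\le a(k)$ for every $k$. The entropy is positive, since otherwise the past would determine $X_k$ and we would have $\rho(k)=1$ for every $k$.

Suppose a square of length $2\ell$ starts at $s$ and lies in $[0,n)$. Then $L_{s+i}^n>\ell-i$ for $0\le i<\ell$, and so

$$\sum_{i=0}^{n-1}L_i^n\ge\ell^2/2. \tag{9}$$

Summation by parts gives, for some $c>0$,

$$\mathbf E\frac{\Gamma^2}{\log(2\Gamma)}\ge2\eta\sum_\ell\big(a(\ell)^2-a(\ell+1)^2\big)\frac{\ell}{\log(4\ell)}\ge c\sum_{k\ge2}\frac{a(k)^2}{\log k}=\infty.$$

Let $\Gamma_1,\Gamma_2,\dots$ be the successive steps after the first nonnegative renewal. For each $K\ge2$, the second Borel–Cantelli lemma gives $\Gamma_j^2>Kj\log(2\Gamma_j)$ infinitely often, almost surely. For such $j$ we have $\Gamma_j^2>j$, and hence $\Gamma_j^2>\frac K2j\log j$. The $j$th interval ends at a time asymptotic to $\mu j$. Since $K$ is arbitrary, (9) gives $\liminf\hat h_n=0$.

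Finally, let $a(k)=k^{-s}$ with $0<s<1/2$. Then $\mathbf P\{\Gamma>x\}\ge cx^{-1-2s}$ for $x\ge1$. Choose $\theta$ with $1/2<\theta<1/(1+2s)$. The probabilities

$$\mathbf P\Big\{\max_{i\le j}\Gamma_i\le j^\theta\Big\}\le\exp\big(-cj^{1-\theta(1+2s)}\big)$$

are summable. So, almost surely, $[0,n)$ contains a square of length at least a constant times $n^\theta$ for all large $n$. By (9), $\hat h_n=O(n^{1-2\theta}\log n)\to0$. This proves Theorem 1(b).

## 3. Higher dimensions

On the line, a cut passing through one copy of a word leaves a disjoint copy entirely on one side. In higher dimensions, a hyperplane parallel to the displacement cuts both copies, so both sides see a repetition. The direction of the displacement is random, and we cannot afford a union bound over all directions. Lemma 9 avoids this by scanning the directions from opposite ends.

We first recall a result of Bradley [1], with its short proof.

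**Lemma 8.** *If $d\ge2$ and $\alpha(k)\to0$, then $\rho(k)\le2\pi\alpha(k)$.*

**Proof.** Take bounded functions $f,g$ of finitely many sites in the two half-spaces, with mean 0, variance 1 and correlation $c\ge0$. Choose a nonzero lattice vector $w$ parallel to the bounding hyperplanes. For fixed $J$, the pairs $(f,g)\circ T^{jNw}$, $1\le j\le J$, become independent as $N\to\infty$. The sums of their two coordinates remain measurable in the respective half-spaces.

Consider the events that these sums are positive, and let $N\to\infty$ and then $J\to\infty$. The central limit theorem and the Gaussian quadrant formula give $(\arcsin c)/(2\pi)\le\alpha(k)$. Approximation in $L^2$ now proves Lemma 8.

**Lemma 9.** *If $d\ge2$, then for all $k$ and $n$,*

$$q(25k,n)\le13\big(z(k,n)+\rho(k)\big)q(k,n). \tag{10}$$

Unlike (II), this inequality has no additive error.

**Proof.** Fix $n$. For $u\ne0$, let $\theta(u)\in[-\pi/4,7\pi/4)$ be the argument of $(u_1,u_2)$, taken to be 0 if $u_1=u_2=0$. Put

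$$\nu(u)=(-\sin\theta(u),\cos\theta(u),0,\dots,0).$$

Divide the nonzero vectors into four sectors, according to the intervals $[j\pi/2-\pi/4,\,j\pi/2+\pi/4)$, $0\le j\le3$. Order each sector by $\theta$, breaking ties in a fixed way. Within a sector, $\langle u',\nu(u)\rangle\le0$ if $u'$ precedes $u$, and $\langle u',\nu(u)\rangle\ge0$ if $u'$ follows $u$. Also $\langle u,\nu(u)\rangle=0$.

For each sector $\Sigma$ there is an $e\in\{\pm e_1,\pm e_2\}$ with $\langle e,\nu(u)\rangle\ge1/\sqrt2$ for all $u\in\Sigma$. Choose $w^-,w^+\in\{0,4ke_1,4ke_2\}$ with $w^+-w^-=4ke$. For $v\in A_n$ and $u\in\Sigma$, define two events:

- $B^-_{v,u}$: for the field $T^{w^-}X$, the first $k$-partner of $v$ in $v+\Sigma$ is $v+u$;
- $B^+_{v,u}$: for the field $T^{w^+}X$, the last $k$-partner of $v$ in $v+\Sigma$ is $v+u$.

With $\nu=\nu(u)$, these events depend only on the half-spaces

$$\langle x,\nu\rangle\le\max_{y\in v+w^-+A_k}\langle y,\nu\rangle\qquad\text{and}\qquad\langle x,\nu\rangle\ge\min_{y\in v+w^++A_k}\langle y,\nu\rangle$$

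respectively. The distance between these is at least $4k/\sqrt2-\sqrt2k\ge k$.

For each sign, the events $B^\pm_{v,u}$, $u\in\Sigma$, are disjoint. Their probabilities sum to at most $\mathbf P\{L_v^n>k\}\le z(k)$. By (2) and the Cauchy–Schwarz inequality,

$$\sum_{u\in\Sigma}\mathbf P(B^-_{v,u}\cap B^+_{v,u})\le(z(k)+\rho(k))\,\mathbf P\{L_v^n>k\}.$$

Now suppose that $v$ has a $5k$-partner $v+u$. Then $v+u$ is a $k$-partner of $v$ for each of the three fields $T^wX$, $w\in\{0,4ke_1,4ke_2\}$. Either $v$ has a second $k$-partner for one of them, or $B^-_{v,u}\cap B^+_{v,u}$ occurs. Counting fact (ii) therefore gives

$$q(5k)\le9t(k,0)+4(z(k)+\rho(k))q(k).$$

Replace $k$ by $5k$, note that $t(5k,0)\le t(5k,k)$, and apply Lemma 3. This proves Lemma 9.

**Proof of Theorem 2.** By Lemma 8, the results of Section 1 apply. By (I), we may assume $h>0$.

Fix $K>\kappa$, and put $k=\lfloor Kb_n\rfloor$ and $\varepsilon_n=13(z(k,n)+\rho(k))$. Then $\varepsilon_n\to0$ by (I). Iterating (10) gives $q(25^jk,n)\le\varepsilon_n^j\,z(k,n)$. Hence

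$$\mathbf ER_n(K)\le25K\,z(k,n)\sum_{j\ge0}(25\varepsilon_n)^j\longrightarrow0.$$

The difference $\hat L^n/b_n-R_n(K)$ lies in $[0,K]$ and tends to $\kappa$ almost surely. This proves convergence in $L^1$, and thus $\hat h_n\to h$ in probability.

Now assume the logarithmic rate, and put $\delta_m=13(z_m+\rho(2^m))$. By (III) and Lemma 8, $\sum\delta_m^p<\infty$ for some positive integer $p$. By (3) and (10),

$$z(25^j6^{m+1},n_m)\le3^dq(25^j6^{m+1},3n_m)\le3^d\delta_m^j.$$

So $f_m=\sum_{j\ge p}25^j\mathbf 1_{\mathcal E(25^j6^{m+1},n_m)}$ has mean at most $C\delta_m^p$ for large $m$. For $n_{m-1}<n\le n_m$,

$$R_n(25^pK_1)\le\frac{25K_1}{n^d}\sum_{v\in A_n}f_m\circ T^v.$$

Applying the ergodic theorem to $\sum_{m\ge m_0}f_m$ and letting $m_0\to\infty$ shows that the left side tends to zero almost surely. With (I), this proves Theorem 2.

## 4. Mixing between arbitrary sets

Define $\alpha^*(k)$ and $\rho^*(k)$ as before, but using all pairs of sets at distance at least $k$.

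**Theorem 3.** *For any $d\ge1$, if $\alpha^*(k)\to0$, then $\hat h_n\to h$ almost surely.*

This hypothesis does not imply a Doeblin condition. For example, let $Y$ be a centred Gaussian field with a continuous positive spectral density, so that $\alpha^*(k)\to0$ (see [13]). Suppose that its covariance is negative at arbitrarily distant lags, and put $X_v=\max(\lfloor Y_v\rfloor,0)$. A sufficiently large value at such a lag makes $X_0=0$ as likely as we please.

The proof splits the lattice at random, a device also used for moment inequalities under interlaced mixing [2].

**Proof.** The argument of Lemma 8, now with any $w\ne0$, gives $\rho^*(k)\to0$. By (I), we may assume $h>0$. Put $\ell(x)=\lceil(\log(2+x))^{1/d}\rceil$. Let $Z$ be the supremum of the integers $K\ge0$ such that $M(A_{K\ell(|u|)},u)$ occurs for some $u\prec0$. Counting fact (i) gives

$$|\{v\in A_n:L_v^n>K\ell(n)\}|\le2\,|\{v\in A_n:Z\circ T^v\ge K\}|.$$

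Summing these bounds and using the ergodic theorem, we get $\limsup R_n(2K)\le2\mathbf E[Z+1;Z\ge K]$. By (I), it suffices to prove that $\mathbf EZ<\infty$.

Set $D=2\cdot3^d$ and $\varepsilon=2^{-D-3}$, and choose an integer $r$ with $\rho^*(r)\le\varepsilon$. For large $j$, put $N=2^{j+1}$ and $K=N^{D+1}$. Tile the lattice by $r$-cubes, and give the tiles independent uniform colours from $\{1,\dots,N\}$, independently of $X$.

Let $U_c$ consist of the sites whose tile and all its $3^d-1$ neighbours have colour $c$. Different sets $U_c$ are at distance at least $r$. Define

$$V_{c,u}=\{v\in A_{K\ell(|u|)}:v,\,v+u\in U_c\},\qquad W_c=\bigcup_{u\prec0}M(V_{c,u},u).$$

For every colouring, $W_c$ depends only on the field in $U_c$, and $\{Z\ge K\}\subset\bigcap_cW_c$.

The event $\{v,v+u\in U_c\}$ involves at most $D$ tiles and has probability at least $N^{-D}$. For fixed $u$, a given tile is involved for at most $Dr^d$ sites $v$. So any finite set of sites has a subset, of proportion at least $1/(D^2r^d)$, for which these events are independent.

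Choose $\delta>0$ with $\mathbf P\{\phi_0^-\ge\delta\}\ge2\delta$. Let $\Omega_K$ be the event that, for every $k\ge K$, at least $\delta k^d$ sites of $A_k$ have $\phi_v^-\ge\delta$. Then $\mathbf P(\Omega_K)\to1$ as $K\to\infty$.

Given $X\in\Omega_K$, apply Chernoff's bound to the independent events just described. There is a $c_0>0$, depending only on $\delta$, $r$ and $d$, such that

$$\sum_{v\in V_{c,u}}\phi_v^-\ge\tau_u:=c_0K^dN^{-D}\log(2+|u|)$$

except for a set of colourings of probability at most $e^{-\tau_u}$. By (4), the average of $\mathbf P(W_c)$ over colourings is therefore at most

$$1-\mathbf P(\Omega_K)+2\sum_{u\prec0}e^{-\tau_u}.$$

This tends to zero as $j\to\infty$.

For large $j$, we can thus fix a colouring in which at least $2^j$ colours satisfy $\mathbf P(W_c)\le\varepsilon$. Intersect $2^j$ of these events in pairs, then intersect the results in pairs, and so on. By (2) with $\rho^*$, each round multiplies the bound on the probabilities by at most $2\varepsilon$. Hence

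$$\mathbf P\{Z\ge2^{(j+1)(D+1)}\}\le2^{-j(D+2)}$$

for all large $j$, and $\mathbf EZ<\infty$. This proves Theorem 3.

## 5. Problems

We do not know whether the logarithmic rate in the almost sure part of Theorem 2 can be removed. Theorem 3 removes it only under a stronger form of mixing.

Lemma 9 uses half-spaces in infinitely many directions. It would be interesting to know whether mixing across coordinate hyperplanes is enough. Repetitions with diagonal displacement suggest that it is not, but the construction of Section 2 depends on renewal times and does not extend directly.

Finally, Theorem 1(a) requires no regularity of the mixing rate, whereas our example uses the doubling condition. We leave open whether Theorem 1(b) holds without it.

## REFERENCES

1. Bradley R. C. Equivalent mixing conditions for random fields. — *Ann. Probab.*, 1993, v. 21, p. 1921–1926.
2. Bryc W., Smoleński W. Moment conditions for almost sure convergence of weakly correlated random variables. — *Proc. Amer. Math. Soc.*, 1993, v. 119, p. 629–635.
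3. Cénac P., Chauvin B., Paccaut F., Pouyanne N. Uncommon suffix tries. — *Random Structures Algorithms*, 2015, v. 46, p. 117–141.
4. Conze J.-P. Entropie d'un groupe abélien de transformations. — *Z. Wahrsch. verw. Gebiete*, 1972, v. 25, p. 11–30.
5. Gao Y., Kontoyiannis I., Bienenstock E. Estimating the entropy of binary time series: methodology, some theory and a simulation study. — *Entropy*, 2008, v. 10, p. 71–99.
6. Grassberger P. Estimating the information content of symbol sequences and efficient codes. — *IEEE Trans. Inform. Theory*, 1989, v. 35, p. 669–675.
7. Kontoyiannis I. Asymptotic recurrence and waiting times for stationary processes. — *J. Theoret. Probab.*, 1998, v. 11, p. 795–811.
8. Kontoyiannis I., Algoet P. H., Suhov Yu. M., Wyner A. J. Nonparametric entropy estimation for stationary processes and random fields, with applications to English text. — *IEEE Trans. Inform. Theory*, 1998, v. 44, p. 1319–1327.
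9. Kontoyiannis I., Suhov Yu. M. Prefixes and the entropy rate for long-range sources. — *Probability, Statistics and Optimization*. Ed. by F. P. Kelly. Chichester: Wiley, 1994, p. 89–98.
10. Krengel U. *Ergodic Theorems*. Berlin: de Gruyter, 1985.
11. Ornstein D. S., Weiss B. Entropy and data compression schemes. — *IEEE Trans. Inform. Theory*, 1993, v. 39, p. 78–83.
12. Quas A. N. An entropy estimator for a class of infinite alphabet processes. — *Teor. Veroyatnost. i Primenen.*, 1998, v. 43, p. 610–621.
13. Rosenblatt M. *Stationary Sequences and Random Fields*. Boston: Birkhäuser, 1985.
14. Shields P. C. Entropy and prefixes. — *Ann. Probab.*, 1992, v. 20, p. 403–409.
15. Shields P. C. String matching bounds via coding. — *Ann. Probab.*, 1997, v. 25, p. 329–336.
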